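# A Short Proof of the Golubev–Zimolo Risk Bounds in Linear Models with Nuisance Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $\theta\in\mathbb R^p$ is to be recovered in a diagonal linear model whose coefficients $b_k$ are observed with noise. Golubev and Zimolo bounded the risk of the roughness penalty method when $1/b_k$ or $1/b_k^2$ is replaced by a strong-minimax estimate. We derive their bounds in a few lines from the Cauchy–Schwarz and Jensen inequalities. The resulting inequalities are sharper and contain the projection method as a special case. In the second model, one of the two remainder terms disappears. We also exhibit strong-minimax estimates that need no numerical verification.

**Keywords:** noisy operator, strong-minimax estimate, roughness penalty approach, Jensen's inequality, Mills ratio.

**Mathematics Subject Classification:** Primary 62J05; secondary 62C20.

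## 1. INTRODUCTION

We consider two ways of observing a fixed unknown vector $\theta\in\mathbb R^p$. The data are either

$$
y_k=b_k\theta_k+\epsilon\xi_k,\qquad z_k=b_k+\sigma\xi_k',\qquad k=1,\dots,p, \tag{1}
$$

or

$$
y_k'=b_k^2\theta_k+\epsilon b_k\xi_k,\qquad z_k=b_k+\sigma\xi_k',\qquad k=1,\dots,p. \tag{2}
$$

Here all $\xi_k,\xi_k'$ are independent standard Gaussian variables, the noise levels $\epsilon,\sigma$ are given, and the coefficients $b_k>0$ are unknown. Such data arise when a periodic deconvolution problem with a noisy kernel is written in the trigonometric basis. The coefficients $b_k$ then decay, so regularization is needed. The question is how much a regularized estimate loses because $b$ is unknown.

Inverse problems with a noisy operator are studied in [2], [3], [6], and matrix models are treated in [5], [7]. For Models (1) and (2), Golubev and Zimolo [4] introduced *strong-minimax* estimates of $1/b_k$ and $1/b_k^2$ and inserted them into the roughness penalty method. Their main result, Theorem 1 of [4], compares the risk in Model (1) with that of the same method with $b$ known. Their Theorem 2 does so in Model (2).

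The only earlier proof we know is the original one. It treats projection estimates separately and bounds the bias and the variance by different arguments. It splits the variance according to whether $1/b_k$ is over- or underestimated, maximizes two rational functions, and finally optimizes an auxiliary parameter.

We keep three things from [4]: the normalization, the bias–variance decomposition, and the factorization of the error in the filter. Two observations then finish the proof of Theorem 1. First, a single Cauchy–Schwarz bound on this error serves for both the bias and the variance. Second, the remaining variance bound is Jensen's inequality applied to the *square* of the estimated reciprocal. In Model (2), the second observation shows that the variance term does not increase at all. No result of [4] is used in our proofs.

## 2. MAIN RESULTS

### 2.1. Univariate Inversion

For a random variable $X$ we write $\|X\|_2=(\mathbf EX^2)^{1/2}$. Let $z=\mu+\sigma\xi$, where $\mu>0$ is unknown and $\xi$ is standard Gaussian. The following combines Definitions 1 and 2 of [4].

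**Definition 1.** Let $r\in\{1,2\}$. A measurable function $f\colon\mathbb R\to[0,\infty)$ is a strong-minimax estimate of $1/\mu^r$ if $\zeta=\mu^rf(z)$ satisfies

$$
\sup_{\mu>0}\mu\|\zeta-1\|_2=r\sigma,\qquad \sup_{\mu>0}\|\zeta\|_2=1 .
$$

The theorems below hold for every such estimate, and their proofs use only that

$$
\zeta\ge0,\qquad \|\zeta-1\|_2\le \frac{r\sigma}{\mu},\qquad \|\zeta\|_2\le1 . \tag{3}
$$

The rest of this subsection is not needed for those proofs. It shows that strong-minimax estimates exist, a fact supported in [4] by numerical computations for three particular families. We use a different estimate.

Our starting point is the rescaled Mills ratio $\int_0^\infty e^{-tz-\sigma^2t^2/2}\,dt$. This is the unbiased estimate of $1/\mu$ given by Voinov and Nikulin [8]; see also [1, Section 2.1]. Its variance is infinite. We double $\sigma^2$ in this formula and put

$$
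f_r(z)=\int_0^\infty t^{r-1}e^{-tz-\sigma^2t^2}\,dt .
$$

**Lemma 1.** *For $\sigma>0$ and $r=1,2$, the function $f_r$ is a strong-minimax estimate of $1/\mu^r$.*

*Proof.* The variables $X_s=e^{-s\xi-s^2}$, $s\ge0$, satisfy

$$
\mathbf EX_s^2=1,\qquad \mathbf E(X_s-1)^2=2\bigl(1-e^{-s^2/2}\bigr)\le s^2 .
$$

The substitution $u=\mu t$ gives

$$
\zeta=\mu^rf_r(z)=\int_0^\infty X_{\sigma u/\mu}\,u^{r-1}e^{-u}\,du .
$$

Since $u^{r-1}e^{-u}$ is a probability density with mean $r$, Minkowski's integral inequality yields (3).

Both bounds become exact as $\mu\to\infty$. Indeed, $\|\zeta\|_2\ge1-r\sigma/\mu$. Moreover, $\mathbf E\xi X_s=-se^{-s^2/2}$, so the Cauchy–Schwarz inequality and monotone convergence give

$$
\mu\|\zeta-1\|_2\ge\mu\,\mathbf E\xi(1-\zeta)
=\sigma\int_0^\infty u^re^{-u-\sigma^2u^2/(2\mu^2)}\,du\longrightarrow r\sigma. \qquad\square
$$

### 2.2. Roughness Penalty Inversion

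Fix penalty weights $\lambda_k\in[0,\infty]$; in the notation of [4], $\lambda_k=\epsilon^2\Sigma_k^{-2}$. If $b$ were known, the roughness penalty method would give, in either model, the pseudo-estimate

$$
\hat\theta_k^\circ=h_k\Bigl(\theta_k+\frac{\epsilon\xi_k}{b_k}\Bigr),\qquad
h_k=\frac1{1+\rho_k},\qquad \rho_k=\frac{\lambda_k}{b_k^2}.
$$

Let $\bar f$ and $\tilde f$ be strong-minimax estimates of $1/\mu$ and $1/\mu^2$. The estimates proposed in [4] for Models (1) and (2) are, respectively,

$$
\bar\theta_k=\frac{\bar f(z_k)\,y_k}{1+\lambda_k\bar f(z_k)^2},\qquad
\tilde\theta_k=\frac{\tilde f(z_k)\,y_k'}{1+\lambda_k\tilde f(z_k)} .
$$

For $\lambda_k=\infty$ we set $h_k=\bar\theta_k=\tilde\theta_k=0$. The projection method corresponds to $\lambda_k=0$ for $k\le W$ and $\lambda_k=\infty$ for $k>W$, that is, to $h_k=\mathbf 1\{k\le W\}$. Accuracy is measured by the root mean square risk

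$$
D(\hat\theta)=\Bigl[\mathbf E\sum_{k=1}^p(\hat\theta_k-\theta_k)^2\Bigr]^{1/2}.
$$

Each of these estimates has the form $\hat\theta_k=g_k(\theta_k+\epsilon\xi_k/b_k)$ with a filter $g_k$ independent of $\xi_k$. Hence

$$
D^2(\hat\theta)=\sum_{k=1}^p\Bigl[\theta_k^2\|1-g_k\|_2^2+\frac{\epsilon^2}{b_k^2}\|g_k\|_2^2\Bigr].
$$

Suppose that some numbers $u_k,v_k\ge0$ satisfy

$$
\|g_k-h_k\|_2\le u_k,\qquad \|g_k\|_2\le h_k+v_k. \tag{4}
$$

Then $\|1-g_k\|_2\le1-h_k+u_k$. The triangle inequality in $\mathbb R^{2p}$ for the vectors $\bigl(\theta_k(1-h_k),\,\epsilon h_k/b_k\bigr)_{k\le p}$ and $\bigl(\theta_ku_k,\,\epsilon v_k/b_k\bigr)_{k\le p}$ therefore gives

$$
D(\hat\theta)\le D(\hat\theta^\circ)+\Bigl\{\sum_{k=1}^p\Bigl[\theta_k^2u_k^2+\frac{\epsilon^2}{b_k^2}v_k^2\Bigr]\Bigr\}^{1/2}. \tag{5}
$$

It remains to find $u_k$ and $v_k$. If $\lambda_k=\infty$, we take $u_k=v_k=0$. So in the proofs we fix a coordinate with $\lambda_k<\infty$ and drop the index $k$.

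**Theorem 1.** *For any strong-minimax estimate $\bar f$ of $1/\mu$,*

$$
D(\bar\theta)\le D(\hat\theta^\circ)+\biggl\{\sum_{k=1}^ph_k\biggl[\sigma^2\frac{\theta_k^2}{b_k^2}
+\frac{\epsilon^2}{b_k^2}\min\Bigl(\bigl(1-\sqrt{h_k}\bigr)^2,\frac{\sigma^2}{b_k^2}\Bigr)\biggr]\biggr\}^{1/2}. \tag{6}
$$

*In particular, for the projection method,*

$$
D(\bar\theta)\le D(\hat\theta^\circ)+\sigma\Bigl[\sum_{k=1}^W\frac{\theta_k^2}{b_k^2}\Bigr]^{1/2}. \tag{7}
$$

*Proof.* With $\zeta=b\bar f(z)$, the filter is $g=\zeta/(1+\rho\zeta^2)$, and

$$
g-h=\frac{(\zeta-1)(1-\rho\zeta)}{(1+\rho)(1+\rho\zeta^2)} .
$$

By the Cauchy–Schwarz inequality, $(1-\rho\zeta)^2\le(1+\rho)(1+\rho\zeta^2)$. Hence $(g-h)^2\le h(\zeta-1)^2$, and (3) gives

$$
\|g-h\|_2\le u:=\sqrt h\,\sigma/b .
$$

The function $t/(1+\rho t)$ is concave and increasing on $[0,\infty)$, and $\mathbf E\zeta^2\le1$. By Jensen's inequality,

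$$
\mathbf Eg^2\le\mathbf E\frac{\zeta^2}{1+\rho\zeta^2}\le\frac1{1+\rho}=h .
$$

Thus $\|g\|_2\le\min(\sqrt h,\,h+u)$, so (4) holds with $v=\sqrt h\min(1-\sqrt h,\,\sigma/b)$. Now (5) is (6), and taking $h_k=\mathbf 1\{k\le W\}$ gives (7). $\square$

Replacing $(1-\sqrt{h_k})^2$ by its upper bound $1$ turns (6) into inequality (27) of [4], while (7) is inequality (28) there. These are the two assertions of [4, Theorem 1]. (In the projection bounds of [4] the pseudo-estimate is printed as $h^\circ\cdot y$; the proofs there show that $\hat\theta^\circ$ is meant.)

In Model (2) the same reasoning gives more.

**Theorem 2.** *For any strong-minimax estimate $\tilde f$ of $1/\mu^2$,*

$$
D(\tilde\theta)\le D(\hat\theta^\circ)+2\sigma\Bigl[\sum_{k=1}^ph_k^2\frac{\theta_k^2}{b_k^2}\Bigr]^{1/2}. \tag{8}
$$

*Proof.* Now $\zeta=b^2\tilde f(z)\ge0$ and $g=\zeta/(1+\rho\zeta)$. By (3),

$$
\|g-h\|_2=h\Bigl\|\frac{\zeta-1}{1+\rho\zeta}\Bigr\|_2\le\frac{2\sigma h}{b}.
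$$

Next, $g^2=\psi(\zeta^2)$ with $\psi(t)=t/(1+\rho\sqrt t)^2$. This function is increasing and concave because $\psi'(t)=(1+\rho\sqrt t)^{-3}$. Jensen's inequality gives $\mathbf Eg^2\le\psi(1)=h^2$. So (5) applies with $u=2\sigma h/b$ and $v=0$. $\square$

Inequality (36) of [4] is (8) with the remainder enlarged to

$$
\biggl\{\sum_{k=1}^ph_k^2\biggl[4\sigma^2\frac{\theta_k^2}{b_k^2}+\frac{\epsilon^2}{b_k^2}\min\Bigl(1,\frac{4\sigma^2}{b_k^2}\Bigr)\biggr]\biggr\}^{1/2},
$$

and inequality (37) there is (8) with $h_k=\mathbf 1\{k\le W\}$. Thus both assertions of [4, Theorem 2] follow, and the second term in this remainder is unnecessary.

**Remark.** The corresponding term cannot be deleted from (6). Take $p=1$, $\theta=0$, $\epsilon,\sigma>0$ and $\bar f=f_1$. Then $D^2(\bar\theta)/D^2(\hat\theta^\circ)=\mathbf E(g/h)^2$, and $g/h\to1/\zeta$ as $\rho\to\infty$. Since $\zeta$ is positive and nonconstant, Fatou's lemma and the strict Jensen inequality give

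$$
\liminf_{\rho\to\infty}\mathbf E(g/h)^2\ge\mathbf E\zeta^{-2}>\frac1{\mathbf E\zeta^2}\ge1 .
$$

### 2.3. Maximal Risk over Ellipsoids

Let $0<a_1\le\dots\le a_p$ and $\Theta=\{\theta\colon\sum_k a_k^2\theta_k^2\le1\}$. The improvement in Theorem 2 carries over to the worst-case risk on $\Theta$.

**Theorem 3.** *Under the assumption of Theorem 2,*

$$
\sup_{\theta\in\Theta}D(\tilde\theta)\le
\biggl[\max_k\frac{(1-h_k)^2}{a_k^2}+\epsilon^2\sum_{k=1}^p\frac{h_k^2}{b_k^2}\biggr]^{1/2}
+2\sigma\max_k\frac{h_k}{a_kb_k}.
$$

*Proof.* For $\theta\in\Theta$ and any real $c_k$ we have $\sum_kc_k^2\theta_k^2\le\max_kc_k^2/a_k^2$. Apply this in (8) with $c_k=1-h_k$ and with $c_k=h_k/b_k$. $\square$

For $h_k=b_k^2\Sigma_k^2/(\epsilon^2+b_k^2\Sigma_k^2)$, this is Theorem 3 of [4] with the second summand of the excess risk $R^+(\Sigma,\Theta)$ removed. For $h_k=\mathbf 1\{k\le W\}$, it is Theorem 4 of [4].
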